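# Continuous and Measurable Recourse from a Single Max–Min Recursion

Claude

*Autonomous unpublished manuscript*

A short proof is given of the theorem of Rockafellar and Wets on continuous recourse in $N$-stage convex stochastic programming. The probability measure is laminary with compact support, the constraint sets have interior points and vary continuously, and the cost is locally summable. It is shown that a bounded recourse function of finite cost can be made to lie in the closures of the constraint sets at every outcome, and that under strict feasibility the infimum can be approached by continuous recourse functions. One explicit construction yields both conclusions, and no selection theorem is required.

## 1. INTRODUCTION

Consider observations $\xi_1,\dots,\xi_N$ in Hausdorff spaces $\Xi_1,\dots,\Xi_N$, whose joint law $\sigma$ is a regular Borel probability measure with support $\Xi$. The $k$th observation is followed by a decision in $R^{n_k}$. Put $R^n=R^{n_1}\times\cdots\times R^{n_N}$. A superscript $k$ will indicate the first $k$ components, so that $\xi^k=(\xi_1,\dots,\xi_k)$ and $S^k=\{\xi^k\mid \xi\in S\}$. A recourse function $x=(x_1,\dots,x_N):\Xi\to R^n$ is *nonanticipative* if each $x_k(\xi)$ depends only on $\xi^k$. Its cost is

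$$F(x)=\int_\Xi f(\xi,x(\xi))\,d\sigma,\qquad f:\Xi\times R^n\to(-\infty,+\infty].\tag{1.1}$$

Rockafellar and Wets [10] gave conditions under which continuous recourse functions suffice for approaching the infimum of $F$. For $N=1$ the question belongs to the theory of integral functionals on spaces of continuous functions; see Rockafellar [9] and Perkkiö [7]. Continuous adapted approximations with values in a fixed convex set appear in [2]. With several stages and random constraints there is an additional obstacle: changing an early decision may leave no feasible continuation. We know of no proof for that case other than the one in [10], and our purpose is to give a simpler one.

A multifunction $\Gamma$ is *lower-semicontinuous* if $\{t\mid\Gamma(t)\cap V\ne\varnothing\}$ is open whenever $V$ is open. It is *continuous* if it also has a closed graph. Write $D(\xi)=\{z\mid f(\xi,z)<+\infty\}$. The hypotheses are those of [10].

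(A1) $\Xi$ is compact.

(A2) All the functions $f(\xi,\cdot)$ are convex and lower-semicontinuous.

(A3) $\operatorname{int}D(\xi)\neq\varnothing$ for all $\xi\in\Xi$.

(A4) $\operatorname{cl}D$ is a continuous multifunction on $\Xi$.

(A5) All the functions $f(\cdot,z)$ are measurable.

(A6) Whenever $f$ is finite on a product $U\times V$ of open subsets of $\Xi$ and $R^n$, the functions $f(\cdot,z)$, $z\in V$, are summable over $U$.

They make $F$ well-defined on essentially bounded measurable functions, as Proposition 2 will confirm.

For $S\subset\Xi$, let $\Lambda_k^S(\xi^k)=\{(\xi_{k+1},\dots,\xi_N)\mid \xi\in S\}$ be the section of $S$ over $\xi^k$. The measure $\sigma$ is *laminary* if, for $1\le k<N$:

(a) whenever $S$ is measurable, $\sigma(S)=1$ and $S^k$ is measurable, the set $\Lambda_k^S(\xi^k)$ is dense in $\Lambda_k^\Xi(\xi^k)$ for almost every $\xi^k\in S^k$ (with respect to the marginal of $\sigma$);

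(b) $\Lambda_k^\Xi$ is lower-semicontinuous on $\Xi^k$.

For $k=0$ we regard $\Xi^0$ as a single point. Both conditions are then automatic, because a set of full measure is dense in the support.

Three classes of recourse functions will be compared:

- $\mathcal N_\infty$: the essentially bounded measurable functions that agree almost everywhere with a measurable nonanticipative function;
- $\mathcal N_{\mathscr D}$: the bounded, measurable, nonanticipative functions with $x(\xi)\in\operatorname{cl}D(\xi)$ for every $\xi\in\Xi$;
- $\mathcal N_{\mathscr C}$: the continuous nonanticipative functions.

Let $B$ be the closed euclidean unit ball. Denote by $\mathscr W$ the set of essentially bounded measurable $x$ such that, for some $\rho>0$, one has $x(\xi)+\rho B\subset D(\xi)$ almost everywhere.

**THEOREM** (Rockafellar and Wets [10, Theorem 2]). *Let* (A1)–(A6) *hold, and let $\sigma$ be laminary.*

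(i) *Every $x\in\mathcal N_\infty$ of finite cost is equal almost everywhere to a member of $\mathcal N_{\mathscr D}$. Consequently*

$$\inf\{F(x)\mid x\in\mathcal N_\infty\}=\inf\{F(x)\mid x\in\mathcal N_{\mathscr D}\},\tag{1.2}$$

*and attainment of either infimum implies attainment of the other.*

(ii) *If $\mathscr W$ meets $\mathcal N_\infty$, then it meets $\mathcal N_{\mathscr C}$, and*

$$\inf\{F(x)\mid x\in\mathcal N_\infty\}=\inf\{F(x)\mid x\in\mathcal N_{\mathscr C}\}.\tag{1.3}$$

Attainment refers here to functions of finite cost; in an infeasible problem $\mathcal N_{\mathscr D}$ may be empty.

In [10] the two parts have separate multistage proofs. For (i), the laminary property is transferred to the marginals, and a set is prepared whose nonempty sections are dense at all stages. A backward recursion of multifunctions is then followed by successive measurable selections. For (ii), there is a second recursion of multifunctions. Their interiors and lower-semicontinuity have to be controlled under projection, intersection and slicing, so that Michael's theorem [5] can be applied at each stage.

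We use instead a recursion of real-valued functions that measure how far the constraints are violated. Maxima and minima preserve their continuity with no condition on interiors. Each decision is then obtained by minimizing one of these functions plus a small quadratic term. The minimizer is unique, hence continuous, and the violation grows by at most $\epsilon$ per stage. This gives (ii), with strict feasibility invoked only at the end to absorb the total error $N\epsilon$. The limiting case $\epsilon=0$ of the same formula gives (i).

Several ingredients are borrowed. The zero sets of our functions obey the recursion [10, (2.14)]. The use of sigma-compact sets, of Lusin's theorem, of bounds at the vertices of a polytope, and of a final convex combination also follows [10]. Max–min recursions are standard in minimax control and robust optimization [3, 11], and decision rules are projected onto constraints in [4]. Proposition 3 combines Moreau's proximal mapping [6] with the familiar limit of Tikhonov regularization. Implication (2.2) is a form of Rådström's cancellation law [8]. What we contribute is the way these devices replace both constructions of [10].

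## 2. BACKGROUND RESULTS

Besides elementary convexity and the theorems of Lusin and Tietze, we need only the following form of Berge's *maximum theorem* [1, Theorem 17.31]. Let $\Gamma$ be a continuous multifunction from a topological space to a compact Hausdorff space, with nonempty values, and let $h$ be a continuous real function on its graph. Then $\max\{h(t,s)\mid s\in\Gamma(t)\}$ is continuous in $t$. If the maximizer is always unique, it too is continuous in $t$. The same holds for minima.

The first two propositions concern the integrand and do not involve the stages.

**PROPOSITION 1** (Constraint Violation). *Assume* (A1)–(A4). *For $\rho\ge0$ the function*

$$d_\rho(\xi,z)=\max_{b\in B}\ \operatorname{dist}(z+2\rho b,\,D(\xi))\tag{2.1}$$

*is continuous on $\Xi\times R^n$ and convex in $z$. It vanishes exactly when $z+2\rho B\subset\operatorname{cl}D(\xi)$, and*

$$d_\rho(\xi,z)<\rho\quad\text{implies}\quad z+\rho B\subset D(\xi).\tag{2.2}$$

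*Proof.* Convexity and the description of the zeros are clear. By (A4), the set $\{\xi\mid d_0(\xi,z)<c\}$ is open. For $c\ge0$ the set $\{\xi\mid d_0(\xi,z)\le c\}$ is closed, being the projection of the compact intersection of $\Xi\times(z+cB)$ with the graph of $\operatorname{cl}D$. Thus $d_0$ is continuous in $\xi$. As it is 1-Lipschitz in $z$, it is jointly continuous, and by the maximum theorem so is $d_\rho$.

If some $w\in z+\rho B$ lies outside $D(\xi)$, separation gives a unit vector $v$ with $\langle v,w'-w\rangle\le0$ for all $w'\in D(\xi)$. The point $w+\rho v\in z+2\rho B$ then has distance at least $\rho$ from $D(\xi)$. This proves (2.2). ∎

**PROPOSITION 2** (Summable Bounds). *Assume* (A1)–(A6). *Then $f(\xi,x(\xi))$ is measurable for every measurable $x$. For each compact $Z\subset R^n$ and $\rho>0$ there is a summable $\alpha\ge0$ such that, on $\Xi\times Z$,*

$$f(\xi,z)\ge-\alpha(\xi)\ \text{ always},\qquad f(\xi,z)\le\alpha(\xi)\ \text{ if } d_\rho(\xi,z)\le\rho/2.\tag{2.3}$$

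*Proof.* Measurability follows from (A5) and the formula

$$f(\xi,z)=\sup_{j\in\mathbb N}\ \inf\{f(\xi,q)\mid q\in\mathbb Q^n,\ |q-z|<1/j\}.$$

Here "$\le$" is lower-semicontinuity. For "$\ge$", approach $z\in D(\xi)$ along a segment from $\operatorname{int}D(\xi)$, and use the convexity of $f(\xi,\cdot)$ and its continuity on $\operatorname{int}D(\xi)$.

Now let $a\in\operatorname{int}D(\bar\xi)$, so that $d_\tau(\bar\xi,a)=0$ for some $\tau>0$. By Proposition 1, $U=\{\xi\mid d_\tau(\xi,a)<\tau\}$ is an open neighborhood of $\bar\xi$, and $f$ is finite on $U\times(a+\tau B)$. Take a cube $Q\subset\operatorname{int}(a+\tau B)$ centered at $a$. Let $\beta(\xi)$ be the largest value of $|f(\xi,\cdot)|$ at $a$ and the vertices of $Q$. Then $\beta$ is summable over $U$ by (A6), and $f\le\beta$ on $U\times Q$ by convexity.

Choose $t>0$ so large that $w=a-(z-a)/t\in Q$ for all $z\in Z$. Since $a=(z+tw)/(1+t)$,

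$$f(\xi,z)\ge(1+t)f(\xi,a)-tf(\xi,w)\ge-(1+2t)\beta(\xi)\qquad\text{on }U\times Z.$$

By (A1) and (A3), finitely many such sets $U$ cover $\Xi$. By (2.2), finitely many such sets $U\times\operatorname{int}Q$ cover the compact set $\{(\xi,z)\in\Xi\times Z\mid d_\rho(\xi,z)\le\rho/2\}$. Let $\alpha$ be the sum of the functions $(1+2t)\beta$ belonging to these two covers, each extended by zero outside its $U$. ∎

In particular, $F$ is a well-defined convex functional from $\mathcal N_\infty$ to $(-\infty,+\infty]$, and $F(x)<+\infty$ forces $x(\xi)\in D(\xi)$ almost everywhere.

**PROPOSITION 3** (Proximal Step). *Let $T$ be a compact Hausdorff space and $C$ a closed cube in a euclidean space. Let $h:T\times C\to R$ be continuous, and convex in its second argument. For every $\epsilon\ge0$ there is a mapping $p:T\times C\to C$ such that*

$$h(t,p(t,a))\le\min h(t,\cdot)+\epsilon,\tag{2.4}$$

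$$p(t,a)=a\quad\text{whenever $a$ minimizes } h(t,\cdot).\tag{2.5}$$

*It is continuous if $\epsilon>0$, and a pointwise limit of a sequence of continuous mappings if $\epsilon=0$.*

*Proof.* For $j=1,2,\dots$, put

$$q_j(t,a)=\operatorname*{argmin}_{z\in C}\ \{h(t,z)+|z-a|^2/j\}.$$

The minimizer is unique by strict convexity, so $q_j$ is continuous. It satisfies (2.5), and it satisfies (2.4) with error $(\operatorname{diam}C)^2/j$. For $\epsilon>0$, take $p=q_j$ with $j$ large.

For $\epsilon=0$, let $p(t,a)$ be the point nearest to $a$ in the compact convex set of minimizers of $h(t,\cdot)$. Using this point as a competitor in the definition of $q_j$ gives $|q_j(t,a)-a|\le|p(t,a)-a|$. Every cluster point of the sequence $q_j(t,a)$ is therefore a minimizer of $h(t,\cdot)$ at least as near to $a$ as $p(t,a)$. Hence $q_j(t,a)\to p(t,a)$. ∎

The next proposition contains the entire multistage argument.

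**PROPOSITION 4** (Nonanticipative Correction). *Let $\sigma$ be laminary with compact support. Let $g:\Xi\times R^n\to[0,+\infty)$ be continuous, and convex in its second argument. Suppose that $x\in\mathcal N_\infty$ satisfies*

$$x(\xi)\in Z=[-r,r]^n\quad\text{and}\quad g(\xi,x(\xi))=0\qquad\text{almost everywhere.}$$

*Then for every $\epsilon\ge0$ there is a measurable nonanticipative $y:\Xi\to Z$, continuous if $\epsilon>0$, such that*

$$\sigma\{y\neq x\}\le\epsilon,\qquad g(\xi,y(\xi))\le N\epsilon\quad\text{for every }\xi\in\Xi.\tag{2.6}$$

*Proof.* Write $Z=Z_1\times\cdots\times Z_N$, where $Z_k=[-r,r]^{n_k}$. By passing to a nonanticipative version of $x$ and truncating each coordinate to $[-r,r]$, we may suppose that $x$ is nonanticipative and takes all its values in $Z$.

*The backward recursion.* Define $g_k$ on $\Xi^k\times Z^k$ by $g_N=g$ and

$$g_{k-1}(\xi^{k-1},z^{k-1})=\max_{\eta\in\Xi,\ \eta^{k-1}=\xi^{k-1}}\ \ \min_{z_k\in Z_k}\ g_k(\eta^k,z^{k-1},z_k).\tag{2.7}$$

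Inductively, these functions are nonnegative and convex in the decision variables. They are continuous by the maximum theorem, because $\Lambda_{k-1}^\Xi$ has the compact graph $\Xi$ and is lower-semicontinuous by (b). We claim that for $k=N,\dots,0$,

$$g_k(\xi^k,x^k(\xi))=0\qquad\text{almost everywhere.}\tag{2.8}$$

For $k=N$ this is the hypothesis. Suppose it holds for some $k\ge1$. By regularity it holds throughout a sigma-compact set $S$ of full measure. The projection $S^{k-1}$ is sigma-compact, hence measurable. By (a), for almost every $\xi$ the points $\eta\in S$ with $\eta^{k-1}=\xi^{k-1}$ are dense in the set over which the maximum in (2.7) is taken. At each such point $x^{k-1}(\eta)=x^{k-1}(\xi)$, so the choice $z_k=x_k(\eta)$ shows that the inner minimum vanishes for $z^{k-1}=x^{k-1}(\xi)$. This minimum is continuous in $\eta$, so the maximum vanishes too. Thus (2.8) is proved. In particular, the constant $g_0$ is zero.

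*The target.* Let $E$ be a measurable set of full measure on which all the equations (2.8) hold. We choose a set $K\subset E$ with $\sigma(\Xi\setminus K)\le\epsilon$ and a nonanticipative $u:\Xi\to Z$ equal to $x$ on $K$.

If $\epsilon=0$, take $K=E$ and $u=x$. If $\epsilon>0$, Lusin's theorem provides a compact such $K$ on which $x$ is continuous. The projection $K\to K^k$ is a closed continuous surjection, so $x_k$ is continuous as a function on $K^k$. Tietze's theorem extends it to a continuous $u_k:\Xi^k\to Z_k$. In this case, therefore, $u$ is continuous. Nothing is required of $g(\xi,u(\xi))$ outside $K$.

*The forward recursion.* Let $p_k$ be the mapping of Proposition 3 for the given $\epsilon$, with $T=\Xi^k\times Z^{k-1}$, $C=Z_k$ and $h=g_k$. Define

$$y_k(\xi)=p_k\big(\xi^k,\,y^{k-1}(\xi),\,u_k(\xi)\big),\qquad k=1,\dots,N.\tag{2.9}$$

Then $y$ is nonanticipative, and it is continuous if $\epsilon>0$. It is also measurable if $\epsilon=0$. Indeed, substituting a measurable vector $w(\xi)$ into a continuous function of $(\xi,w)$ gives a measurable function, as one sees by approximating $w$ with simple functions, and this property passes to pointwise limits of sequences.

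By (2.4) and the choice $\eta=\xi$ in (2.7), every $\xi\in\Xi$ satisfies

$$g_k(\xi^k,y^k(\xi))\le g_{k-1}(\xi^{k-1},y^{k-1}(\xi))+\epsilon.$$

Since $g_0=0$, it follows that $g(\xi,y(\xi))\le N\epsilon$.

Finally, let $\xi\in K$ and suppose that $y^{k-1}(\xi)=x^{k-1}(\xi)$. By (2.8), the point $u_k(\xi)=x_k(\xi)$ minimizes the nonnegative function $g_k(\xi^k,y^{k-1}(\xi),\cdot)$. Hence $y_k(\xi)=x_k(\xi)$ by (2.5). By induction $y=x$ on $K$, which completes (2.6). ∎

## 3. DEDUCTION OF THE THEOREM

*Proof of* (i). If $x\in\mathcal N_\infty$ has finite cost, then $d_0(\xi,x(\xi))=0$ almost everywhere. Proposition 4 with $g=d_0$ and $\epsilon=0$ gives $y\in\mathcal N_{\mathscr D}$ equal to $x$ almost everywhere. The remaining assertions follow because $F(y)=F(x)$ and $\mathcal N_{\mathscr D}\subset\mathcal N_\infty$.

*Proof of* (ii). First let $x\in\mathscr W\cap\mathcal N_\infty$. Choose $\rho>0$ and $Z=[-r,r]^n$ so that $d_\rho(\xi,x(\xi))=0$ and $x(\xi)\in Z$ almost everywhere. Let $\alpha$ be the corresponding function of Proposition 2. For $0<\epsilon\le\rho/(2N)$, Proposition 4 with $g=d_\rho$ gives $y_\epsilon\in\mathcal N_{\mathscr C}$, with values in $Z$, such that

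$$\sigma\{y_\epsilon\ne x\}\le\epsilon,\qquad d_\rho(\xi,y_\epsilon(\xi))\le\rho/2\quad\text{for every }\xi\in\Xi.$$

By (2.2), $y_\epsilon\in\mathscr W$. By (2.3), both $F(x)$ and $F(y_\epsilon)$ are finite, and

$$|F(y_\epsilon)-F(x)|\le2\int_{\{y_\epsilon\neq x\}}\alpha\,d\sigma\to0\qquad\text{as }\epsilon\downarrow0.\tag{3.1}$$

Thus $\mathscr W\cap\mathcal N_{\mathscr C}\neq\varnothing$, and the infimum $m$ of $F$ over $\mathcal N_{\mathscr C}$ satisfies $m\le F(x)<+\infty$ for all $x\in\mathscr W\cap\mathcal N_\infty$.

Now let $x\in\mathcal N_\infty$ be any function of finite cost, and fix $\bar x\in\mathscr W\cap\mathcal N_\infty$. Since the sets $D(\xi)$ are convex, $(1-\lambda)x+\lambda\bar x$ lies in $\mathscr W\cap\mathcal N_\infty$ for $0<\lambda<1$. Therefore

$$m\le F((1-\lambda)x+\lambda\bar x)\le(1-\lambda)F(x)+\lambda F(\bar x).\tag{3.2}$$

Letting $\lambda\downarrow0$ gives $m\le F(x)$. Since $\mathcal N_{\mathscr C}\subset\mathcal N_\infty$, this proves (1.3) and completes the proof of the theorem. ∎

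*Remark.* A variant of (ii) is noted in [10, (1.15)]. It retains (A1)–(A6) and drops the laminary condition, but assumes that some $\bar x\in\mathcal N_{\mathscr D}$ and $\rho>0$ satisfy $\bar x(\xi)+\rho B\subset D(\xi)$ for *every* $\xi$. It concludes that $\mathscr W\cap\mathcal N_{\mathscr C}\ne\varnothing$ and that the infima over $\mathcal N_{\mathscr D}$ and $\mathcal N_{\mathscr C}$ agree. This is not part of the theorem, but the recursion (2.7) yields it as well.

Any $y\in\mathcal N_{\mathscr C}$ of finite cost belongs to $\mathcal N_{\mathscr D}$, since the continuous function $d_0(\xi,y(\xi))$ vanishes on a dense set. For the rest, the proof of (ii) applies once Proposition 4 is known for $\epsilon>0$ and a measurable nonanticipative $x:\Xi\to Z$ with $g(\xi,x(\xi))=0$ everywhere.

In that case (2.8) holds everywhere without (a). Without (b), the $g_k$ (defined by suprema and infima) remain convex in the decisions and upper-semicontinuous. Choose $K$ and $u$ as before. Suppose that $y^{k-1}$ is continuous and nonanticipative, agrees with $x^{k-1}$ on $K$, and keeps $g_{k-1}<\epsilon$. Then $\Xi^k$ is covered by the open sets

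$$\{\xi^k\mid g_k(\xi^k,y^{k-1},u_k)<\epsilon\}\qquad\text{and}\qquad\{\xi^k\notin K^k\mid g_k(\xi^k,y^{k-1},z)<\epsilon\},\quad z\in Z_k.$$

In place of (2.9), average $u_k$ and the constants $z$ by a finite partition of unity subordinate to this cover, in the manner of [5]. By convexity, the resulting $y^k$ has the same properties at stage $k$. At $k=N$ we obtain (2.6).
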